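# Skeleton estimates for classification: counterexamples and short proofs of corrected bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horváth and Lugosi (1996) stated an error bound for a data-dependent skeleton estimate, assuming that the regression function lies in a known class, and a bound for the size of the skeleton in terms of a scale-sensitive dimension. We show that both theorems are false as stated, and we give short, self-contained proofs of two corrections. For the original estimate, the error bound holds with better constants once one of its two covering numbers is replaced by that of the excess losses. For a different skeleton, which need not be minimal or contained in the class, both original inequalities hold with better constants.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta^*(x)=\mathbf P\{Y=1|X=x\}$ for the regression function. A classifier $g:\mathcal X\to\{0,1\}$ has probability of error $L(g)=\mathbf P\{g(X)\ne Y\}$. Each $\eta:\mathcal X\to[0,1]$ induces the classifier $g_\eta=I_{\{\eta\ge1/2\}}$. With $g^*=g_{\eta^*}$ and $L^*=L(g^*)$, conditioning on $X$ gives

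$$L(g)-L^*=\int r_g\,d\mu,\qquad\text{where}\quad r_g(x)=|2\eta^*(x)-1|\,I_{\{g(x)\ne g^*(x)\}}.\tag{1}$$

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and we know a class $\mathcal F$ containing $\eta^*$. Fix $1\le m<n$. A *skeleton estimate* forms a finite list of classifiers from $X_1,\dots,X_m$ and returns a member $g_n$ making the fewest errors on the other $n-m$ pairs. All suprema and choices are assumed measurable.

Horváth and Lugosi [8] take as the list a minimal cover of $\mathcal F$. Their Theorem 1 bounds $L(g_n)-L^*$ by covering numbers, and their Theorem 2 bounds these numbers by a dimension. Neither can be proved as stated, because both have counterexamples. (We refer throughout to the December 1996 text and have not examined the later journal version.)

In Section 2 we keep their estimate and correct one covering number in the error bound. For classes whose values stay at distance at least $1/64$ from $1/2$, this yields their Theorem 1 exactly as stated. In Section 3 we keep both inequalities and change the skeleton, which also restores their sample-size bound. We leave open whether some other rule satisfies their error bound, for every class, with the original covering numbers.

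The argument of [8] uses the Pollard–Haussler inequality [6], a relative-deviation lemma, Bernstein's inequality, discretization and a recursion for packing numbers. The proofs in Sections 4 and 5 need only counting and the inequalities of Markov and Jensen.

## 2 The original skeleton estimate

Put

$$\rho_m(\eta,\bar\eta)=\frac2m\sum_{i=1}^m I_{\{g_\eta(X_i)\ne g_{\bar\eta}(X_i)\}}\,|\eta(X_i)-\bar\eta(X_i)|.$$

A family of functions is an *$\epsilon$-cover* if every $\eta\in\mathcal F$ satisfies $\rho_m(\eta,\bar\eta)<\epsilon$ for some member $\bar\eta$. The skeleton $\mathcal F_\epsilon$ of [8] is a smallest $\epsilon$-cover contained in $\mathcal F$. Theorem 1 of [8] asserts that, for $\eta^*\in\mathcal F$ and $\delta\ge6\epsilon$,

$$\mathbf P\{L(g_n)-L^*>3\delta\}\le(\mathbf E|\mathcal F_\epsilon|+1)\,e^{-\frac38(n-m)\delta^2/(L^*+3\delta)}+8\,\mathbf E|\mathcal F_{\epsilon/16}|\,e^{-m\delta/256}.\tag{2}$$

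**Example 1.** Let $\mu$ be uniform on $[0,1]$ and $\eta^*\equiv1$, so that $L^*=0$. Take $\delta=1/4$, $\epsilon=1/24$ and $\tau=1/2000$. For finite $A\subset[0,1]$, let $\eta_A$ equal $1/2+\tau$ on $A$ and $1/2-\tau$ elsewhere. Let $\mathcal F$ consist of $\eta^*$ and all the $\eta_A$.

We always have $\rho_m(\eta_A,\eta_B)\le4\tau<\epsilon/16$, and $\rho_m(\eta^*,\eta_A)=0$ for $A=\{X_1,\dots,X_m\}$. Hence $|\mathcal F_\epsilon|=|\mathcal F_{\epsilon/16}|=1$. The singleton $\{\eta^*\}$ is not a cover, since $\rho_m(\eta^*,\eta_\emptyset)>1$. So every admissible skeleton is a single $\eta_A$, and $L(g_n)=1$.

The left side of (2) is therefore $1$. The right side is $2e^{-(n-m)/32}+8e^{-m/1024}$, which is below $1/2$ for $m=3000$ and $n=6000$. □

The gap is in display (4) of [8]. There a uniform deviation inequality is applied to the functions $h_\eta=2I_{\{g_\eta\ne g^*\}}|\eta^*-\eta|$, and their $L_1$ covering number is replaced by $|\mathcal F_{\epsilon/16}|$. This would be justified by a triangle inequality for $\rho_m$, but the example violates that inequality.

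Define instead $N_\epsilon$ as the least number of vectors $c\in[0,1]^m$ such that each $\eta\in\mathcal F$ satisfies

$$\frac1m\sum_{i=1}^m|r_{g_\eta}(X_i)-c_i|<\epsilon$$

for one of them. This number enters only the analysis, and the estimate is unchanged.

**Theorem 1** *Let $\eta^*\in\mathcal F$, and let $g_n$ be the skeleton estimate based on $\mathcal F_\epsilon$. For all $n>m\ge1$, $\epsilon>0$ and $\delta\ge6\epsilon$,*

$$\mathbf P\{L(g_n)-L^*>3\delta\}\le\mathbf E|\mathcal F_\epsilon|\,e^{-(n-m)\delta^2/(L^*+3\delta)}+\mathbf EN_\epsilon\,e^{-m\delta/24}.$$

The proof is in Section 4. The theorem contains the bound that the argument of [8] gives when the covering number of the $h_\eta$ is retained. Indeed, $r_{g_\eta}=\min(h_\eta,|2\eta^*-1|)$ and truncation is a contraction, so $N_\epsilon$ is at most that covering number. Also, $N_\epsilon$ never exceeds the number of ways in which $\mathcal F$ classifies $X_1,\dots,X_m$.

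**Corollary 1** *If $\eta^*\in\mathcal F$ and $|\eta(x)-1/2|\ge1/64$ for all $\eta\in\mathcal F$ and all $x$, then (2) holds for $\delta\ge6\epsilon$. In particular, it holds for classes of indicator functions.*

PROOF. Where $g_\eta\ne g_{\bar\eta}$, we have $2|\eta-\bar\eta|\ge1/16$. Thus $\frac1m\sum_i|r_{g_\eta}(X_i)-r_{g_{\bar\eta}}(X_i)|\le16\rho_m(\eta,\bar\eta)$, and so $N_\epsilon\le|\mathcal F_{\epsilon/16}|$. □

## 3 A skeleton controlled by the scale-sensitive dimension

We recall the dimension introduced in [8].

**Definition 1** *Let $0<\gamma\le1/2$. A finite set $A\subset\mathcal X$ is $\gamma$-shattered if there are levels $s(x)\in[(1-\gamma)/2,(1+\gamma)/2]$, $x\in A$, with the following property: for each $E\subset A$, some $\eta\in\mathcal F$ is at least $s+\gamma$ on $E$ and at most $s-\gamma$ on $A\setminus E$. Let $d_\gamma$ be the supremum of the sizes of such sets, and put $D_\gamma=\inf_{0<\gamma'\le\gamma}d_{\gamma'}$.*

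Theorem 2 of [8] asserts that, for $\epsilon\le1$ and $36m\ge\lceil4/\epsilon\rceil$,

$$|\mathcal F_\epsilon|\le2(72m)^{D_{\epsilon/5}\log_2(2m)}.\tag{3}$$

**Example 2.** Let $\mathcal F$ contain all functions from the integers to $\{0.49,1\}$, and take $\epsilon=1/4$. To $(1/20)$-shatter even one point requires a value at most $0.475$. So $D_{\epsilon/5}=0$, and (3) reads $|\mathcal F_\epsilon|\le2$.

On $m$ distinct points, however, $\rho_m$ is at least the normalized Hamming distance. By Hoeffding's inequality, one function covers at most a fraction $e^{-m/8}$ of the $2^m$ patterns. Hence $|\mathcal F_\epsilon|\ge e^{m/8}$. □

Here the gap is in Lemma 5 of [8]. Two values on opposite sides of $1/2$ may be far apart while one of them is very close to $1/2$. Then no admissible level separates them with the required margin.

A guarantee in terms of $D_\gamma$ requires classifiers from outside the class, by an argument of Alon, Hanneke, Holzman and Moran [3]. Restrict Example 2 to $2k$ points and to the functions equal to $1$ at exactly $k$ of them. Draw $\eta^*$ uniformly from this class, and let $\mu$ be uniform on $\{\eta^*=1\}$, so that $L^*=0$. Given the data, each unobserved point lies in this set with probability at most $1/2$. Any rule with output in the class therefore has expected error at least $1/2-n/k$.

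**Theorem 2** *For $0<\epsilon\le1$ one can construct from $\mathcal F$ and $X_1,\dots,X_m$ an $\epsilon$-cover, given as a list of $M_\epsilon$ functions not necessarily in $\mathcal F$, with the following properties.*

*(a) $M_\epsilon$ is nonincreasing in $\epsilon$, and $M_\epsilon\le(m+1)^{D_{\epsilon/4}\log_2(m+1)}$.*

*(b) If $\eta^*\in\mathcal F$, $n>m$ and $\delta\ge6\epsilon$, the skeleton estimate based on this list satisfies*

$$\mathbf P\{L(g_n)-L^*>3\delta\}\le\mathbf EM_\epsilon\,e^{-(n-m)\delta^2/(L^*+3\delta)}+2\,\mathbf EM_\epsilon\,e^{-m\delta/8}.$$

The proof is in Section 5. Since $D_{\epsilon/4}\le D_{\epsilon/5}$ and $M_\epsilon\le M_{\epsilon/16}$, both (2) and (3) hold for this skeleton, with $M$ in place of $|\mathcal F|$. The list counts repetitions, and it may be longer than the original $\mathcal F_\epsilon$.

**Corollary 2** *Let $\eta^*\in\mathcal F$, $0<\theta\le1$, $0<p<1$ and $D=D_{\theta/72}<\infty$. Use the estimate of Theorem 2 with $m=\lfloor n/2\rfloor$ and $\epsilon=\theta/18$. For a universal constant $C$, we have $\mathbf P\{L(g_n)-L^*>\theta\}\le p$ whenever*

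$$n\ge C\left(D\log^2\frac{D+2}{\theta}+\log\frac3p\right)\max\left(\frac{L^*}{\theta^2},\frac1\theta\right).$$

PROOF. Call the maximum $B$. With $\delta=\theta/3$, Theorem 2 bounds the probability by $3\exp(2D\log^2(n+1)-cn/B)$ for a universal $c>0$. As $1\le B\le\theta^{-2}$, this is at most $p$ when $C$ is large. □

This is the sample size announced in Corollary 2 of [8].

The counting behind part (a) is not new. It is the disambiguation algorithm for partial concept classes of [3, Theorem 12], which rests on Pajor's count of shattered sets [10]. It was applied to real-valued classes in [2]. Indexing classifiers by sets of mistakes also appears in [5].

What we add is the observation that, on a random sample, the same algorithm already generalizes. Once its set of mistakes is fixed, each prediction rule depends only on the points in that set and on *later* points, so the sample can be revealed backwards. This combines the union bound of sample compression [9] with a reverse-time martingale, a tool used for leave-one-out predictors in [1].

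The closest earlier route to such a skeleton is to run a learner on all labelings of unlabeled subsamples, as in [7], using the compression scheme of [3]. That scheme needs the one-inclusion graph and boosting, and we use neither. Longer arguments give covers of size independent of $m$ [4] and optimal agnostic rates for partial concept classes [13].

## 4 Proof of Theorem 1

The first lemma handles the selection step in both theorems. It is Chernoff's method, applied to a difference of two losses.

**Lemma 1** *Let $\mathcal C$ be a finite list of classifiers determined by $X_1,\dots,X_m$, and let $g_n$ be the corresponding skeleton estimate. For $\delta>0$,*

$$\mathbf P\{L(g_n)>L^*+3\delta\}\le\mathbf E|\mathcal C|\,e^{-(n-m)\delta^2/(L^*+3\delta)}+\mathbf P\Big\{\min_{f\in\mathcal C}L(f)>L^*+\delta\Big\}.$$

PROOF. Put $a=L^*+\delta$, $b=L^*+3\delta$ and $\lambda=\sqrt{a/b}<1$. Condition on $X_1,\dots,X_m$, and suppose that some $f\in\mathcal C$ has $L(f)\le a$. Fix $g\in\mathcal C$ with $L(g)>b$. Let $U_i$ and $V_i$ indicate errors of $g$ and $f$ on the $i$-th pair, $i>m$. In each of the four cases,

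$$\lambda^{U_i-V_i}\le1-(1-\lambda)U_i+(\lambda^{-1}-1)V_i.$$

The mean of the right side is at most $1-(\sqrt b-\sqrt a)^2\le e^{-\delta^2/b}$. If $g$ is selected, then $\prod_{i>m}\lambda^{U_i-V_i}\ge1$. By Markov's inequality, this has probability at most $e^{-(n-m)\delta^2/b}$. Sum over $g$ and take expectations. □

The second lemma replaces the Pollard–Haussler inequality. Unequal weights in symmetrization appear in [12], and the closest use of Jensen's inequality in the exponent that we know is Portier's [11]. We resample each point with probability one half, so that only $m$ points need to be covered.

**Lemma 2** *Let $\mathcal H$ be a class of functions $\mathcal X\to[0,1]$. Let $N$ be its covering number at radius $\epsilon$ in the normalized $L_1$ distance on $X_1,\dots,X_m$, with centers in $[0,1]^m$. For $\delta\ge6\epsilon$,*

$$\mathbf P\Big\{\exists h\in\mathcal H:\ \frac1m\sum_{i=1}^mh(X_i)<\epsilon,\ \int h\,d\mu>\delta\Big\}\le\mathbf EN\,e^{-m\delta/24}.$$

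PROOF. Put $\alpha=\log(4/3)$ and $\beta=\log(3/2)$. Let $X_1',\dots,X_m'$ be an independent sample from $\mu$. Using independent fair coins, let $(Z_i,w_i)$ be either $(X_i,-\beta)$ or $(X_i',\alpha)$. Then $Z_1,\dots,Z_m$ is a sample from $\mu$ independent of the weights, and $\mathbf Ee^{w_i}=1$. Define

$$W=\sup_{h\in\mathcal H}\exp\Big(\sum_{i=1}^mw_ih(Z_i)\Big).$$

First condition on the $Z_i$ and take a minimal cover on these points. Replacing $h$ by its center $c$ changes the exponent by at most $\beta m\epsilon$. By convexity, $\mathbf Ee^{w_ic_i}\le1-c_i+c_i\mathbf Ee^{w_i}=1$. Summing over the centers gives

$$\mathbf EW\le e^{\beta m\epsilon}\,\mathbf EN.$$

Next condition on the $X_i$. If a function $h$ as in the statement exists, Jensen's inequality gives

$$\mathbf E\{W|X_1,\dots,X_m\}\ge\exp\Big(\frac{\alpha m}2\int h\,d\mu-\frac\beta2\sum_{i=1}^mh(X_i)\Big)\ge e^{m(\alpha\delta-\beta\epsilon)/2}.$$

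The probability in question is therefore at most $\mathbf EN\,e^{-m(\alpha\delta-3\beta\epsilon)/2}$. Finally, $(\alpha\delta-3\beta\epsilon)/2\ge\frac\delta4\log\frac{32}{27}>\delta/24$. □

PROOF OF THEOREM 1. Choose $\bar\eta\in\mathcal F_\epsilon$ with $\rho_m(\eta^*,\bar\eta)<\epsilon$, and let $h=r_{g_{\bar\eta}}$. Where $g_{\bar\eta}\ne g^*$, we have $|2\eta^*-1|\le2|\eta^*-\bar\eta|$. Hence $\frac1m\sum_ih(X_i)<\epsilon$.

If every member of the skeleton has error above $L^*+\delta$, then also $\int h\,d\mu>\delta$, by (1). Lemma 2, with $\mathcal H=\{r_{g_\eta}:\eta\in\mathcal F\}$, thus bounds the last term of Lemma 1. □

## 5 Proof of Theorem 2

Put $\gamma=\epsilon/4$. Say that $\eta$ *decides $x$ as $1$* if $\eta(x)\ge1/2+\gamma$, and *as $0$* if $\eta(x)\le1/2-\gamma$. For $\mathcal G\subset\mathcal F$, let $\mathcal G[x,b]$ consist of the members of $\mathcal G$ that decide $x$ as $b$.

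A set $A$ of indices is *split* by $\mathcal G$ if, for every choice of bits $(b_i)_{i\in A}$, some $\eta\in\mathcal G$ decides $X_i$ as $b_i$ for all $i\in A$. The empty set is split exactly when $\mathcal G$ is nonempty. Let $s_t(\mathcal G)$ count the subsets of $\{t+1,\dots,m\}$ split by $\mathcal G$. Then

$$s_t(\mathcal G[X_t,0])+s_t(\mathcal G[X_t,1])\le s_{t-1}(\mathcal G).\tag{4}$$

Indeed, a set $A$ split by either subclass is split by $\mathcal G$, and if both subclasses split $A$, then $\mathcal G$ also splits $A\cup\{t\}$.

Define $\phi_t(\mathcal G,x)=1$ if $s_t(\mathcal G[x,1])\ge s_t(\mathcal G[x,0])$, and $\phi_t(\mathcal G,x)=0$ otherwise. For fixed $\mathcal G$, this classifier depends on the sample only through $X_{t+1},\dots,X_m$.

For $J\subset\{1,\dots,m\}$, start from $\mathcal G_0=\mathcal F$. At step $t=1,\dots,m$, put $\phi_t^J=\phi_t(\mathcal G_{t-1},\cdot)$ and

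$$\begin{aligned}c_t&=\phi_t^J(X_t),&\mathcal G_t&=\mathcal G_{t-1}&&\text{if }t\notin J,\\ c_t&=1-\phi_t^J(X_t),&\mathcal G_t&=\mathcal G_{t-1}[X_t,c_t]&&\text{if }t\in J.\end{aligned}$$

At a sample point $x$, let $g_J(x)=c_t$ for the first $t$ with $X_t=x$. Elsewhere, let $g_J$ be the majority vote of $\phi_1^J,\dots,\phi_m^J$, with ties going to $1$. This classifier is induced by $\eta_J=1/2-\gamma(1-g_J)$.

The skeleton lists the $\eta_J$ with $|J|\le K$, where $K=\lfloor\log_2s_0(\mathcal F)\rfloor\le m$. Its length is

$$M_\epsilon=\sum_{j\le K}\binom mj.$$

**Lemma 3** *For each $\eta\in\mathcal F$ there is a set $J$ with $|J|\le K$ such that $t\in J$ exactly when $\eta$ decides $X_t$ as $1-\phi_t^J(X_t)$. In particular, $g_J=g_\eta$ at every sample point that $\eta$ decides.*

PROOF. Since $\phi_t^J$ depends on $J$ only through $J\cap\{1,\dots,t-1\}$, the stated condition defines $J$ recursively. It ensures that $c_t=b$ whenever $\eta$ decides $X_t$ as $b$, and that $\eta\in\mathcal G_t$ for all $t$.

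The number $s_t(\mathcal G_t)$ never increases. At each $t\in J$ we pass to the subclass with the smaller count, so by (4) the number drops to at most half its value. It ends at $s_m(\mathcal G_m)=1$. Hence $2^{|J|}\le s_0(\mathcal F)$. □

**Lemma 4** *If $\eta^*\in\mathcal F$ and $\delta\ge6\epsilon$, then*

$$\mathbf P\Big\{\min_{|J|\le K}L(g_J)>L^*+\delta\Big\}\le2\,\mathbf EM_\epsilon\,e^{-m\delta/8}.$$

PROOF. Let $J^*$ be the set given by Lemma 3 for $\eta^*$. Call $x$ a *miss* of a classifier $f$ if $\eta^*$ decides $x$ as $1-f(x)$. Let $q(f)$ be the $\mu$-measure of the misses of $f$. Away from its misses we have $r_f\le2\gamma\le\delta/12$, so $L(f)-L^*\le\delta/12+q(f)$.

No sample point is a miss of $g_{J^*}$, and each of its misses is a miss of at least half of the $\phi_t^{J^*}$. Therefore $q(g_{J^*})\le\frac2m\sum_tq(\phi_t^{J^*})$. The event in the lemma thus implies the event

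$$Q=\Big\{\sum_{t=1}^mq(\phi_t^{J^*})>u\Big\},\qquad u=\frac{11m\delta}{24}.$$

Fix a nonrandom set $J$, and define

$$\mathcal H_t=\{\eta\in\mathcal F:\ \eta\text{ decides }X_j\text{ as }g^*(X_j)\text{ for all }j\in J,\ j<t\},\qquad\psi_t=\phi_t(\mathcal H_t,\cdot).$$

The classifier $\psi_t$ is determined by $(X_j)_{j\in J}$ and $X_{t+1},\dots,X_m$. Reveal $(X_j)_{j\in J}$ first, and then the remaining points in decreasing order of index. When the turn of $t\notin J$ comes, $\psi_t$ is known and $X_t$ is independent of everything revealed. So the variable

$$\xi_t=e^{q(\psi_t)}\,I_{\{X_t\text{ is not a miss of }\psi_t\}}$$

has conditional mean $e^{q(\psi_t)}(1-q(\psi_t))\le1$, and it is known once $X_t$ is revealed. Hence $\mathbf E\prod_{t\notin J}\xi_t\le1$.

On the event $J^*=J$ we have $\mathcal H_t=\mathcal G_{t-1}$ and $\psi_t=\phi_t^J$, and no $X_t$ with $t\notin J$ is a miss of $\psi_t$. If $Q$ also occurs, the product is at least $e^{u-|J|}$. By Markov's inequality,

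$$\mathbf P\{J^*=J,\ Q\}\le e^{|J|-u}.$$

Now put $T=e^{m\delta/8}$, and let $k\le m$ be the largest integer with $\sum_{j\le k}\binom mj\le T$. Then $2^k\le T$, so $e^k\le T^{3/2}$. If $M_\epsilon\le T$, then $|J^*|\le K\le k$, which leaves at most $T$ possible sets. Since $T^{7/2}\le e^u$ and $M_\epsilon\ge1$,

$$\mathbf P\{Q\}\le\mathbf P\{M_\epsilon>T\}+T^{5/2}e^{-u}\le\frac{\mathbf EM_\epsilon+1}{T}\le\frac{2\,\mathbf EM_\epsilon}{T}.\qquad\square$$

PROOF OF THEOREM 2. Given $\eta\in\mathcal F$, take $J$ from Lemma 3. At a sample point where $g_\eta\ne g_J$, the function $\eta$ makes no decision, so $2|\eta-\eta_J|<4\gamma=\epsilon$. Thus the list is an $\epsilon$-cover.

Increasing $\epsilon$ can only reduce the number of split sets, so $M_\epsilon$ is nonincreasing. The points indexed by a split set are distinct, and they are $\gamma'$-shattered with $s\equiv1/2$ for every $\gamma'\le\gamma$. A split set therefore has at most $D_\gamma$ elements. It follows that $s_0(\mathcal F)\le(m+1)^{D_\gamma}$ and

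$$M_\epsilon\le(m+1)^K\le(m+1)^{D_\gamma\log_2(m+1)}.$$

This proves (a). Lemmas 1 and 4 give (b). □
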